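# Learning from positive and unlabeled quantum examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can every supervised learning algorithm be run on positive and unlabeled data only? Denis, Gilleron and Letouzey gave a scheme for statistical query algorithms. They left open the equivalence of their model with the PAC model, and the relative value of labeled, positive and unlabeled examples. We answer both questions for quantum examples, in the sense of Bshouty and Jackson. We design a polynomial-time algorithm which turns $O(m/\eta)$ positive and unlabeled quantum examples into $m$ labeled quantum examples, with joint fidelity at least $1-\eta$. It assumes nothing about the target concept, its weight or the distribution. Hence the two quantum models are equivalent, and every PAC learnable class is efficiently learnable without negative examples. We then determine the exchange rate: $\Theta(m/\eta)$ positive examples and about $m$ unlabeled examples are necessary and sufficient. Finally, we compare with classical positive and unlabeled data. Quantum examples save a factor $\log(1/\varepsilon)$ in the worst-case realizable sample size, and an exponential factor when the target is arbitrary.

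*Keywords:* PAC learning; Positive and unlabeled examples; Quantum examples; Sample complexity

## 1. Introduction

Supervised learning algorithms expect examples of both classes, while many data sources supply only examples of one class and a pool of unlabeled instances. Denis [8] formalized this situation as the POSEX model. Denis, Gilleron and Letouzey [9] then looked for a general way of adapting supervised algorithms to it. Their scheme applies to algorithms which only estimate probabilities, and it needs a lower bound on the weight of the target concept. They left open whether POSEX equals PAC, how the three kinds of examples compare in value, and what can be done for imbalanced classes.

Many later methods also work by correcting averages or losses; see [5] for a survey. To serve an *arbitrary* algorithm, one would rather manufacture the labeled examples themselves. From classical data this requires exponentially many examples (Proposition 14).

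In this paper, examples are given in superposition, as in the standard quantum PAC model [7]. We consider the following questions:

- Can labeled examples be manufactured from positive and unlabeled examples, without first learning the target?
- How many examples of each kind does a labeled example cost?

The first question has a positive answer. For constant confidence, any algorithm using $m$ labeled examples, classical or quantum, can be run on $O(m)$ positive and unlabeled quantum examples, with polynomial overhead in time (Theorem 6). So the quantum versions of POSEX and PAC coincide (Theorem 7). For the second question we prove matching bounds: a labeled example costs about one unlabeled example and $\Theta(1/\eta)$ positive examples, where $\eta$ is the error allowed on the whole sample (Theorem 9).

The linear overhead matters. With labeled data, quantum examples save at most a constant factor in realizable and agnostic PAC learning [2]. With positive and unlabeled data they save more. For a class of VC dimension $d$, the classical sample size is $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ [16,18], and the factor $\log(1/\varepsilon)$ is needed for some classes. We remove it for all classes. Classical agnostic learning is impossible in general when the weight is unknown [18]. For deterministic labels, we obtain the usual agnostic sample size.

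The closest earlier works concern a *known* distribution. The quantum coupon collector [1] and complement sampling [6] obtain elements outside a set from the uniform superposition over that set. They measure, or reflect about, the uniform superposition over the whole domain. In our setting both states are unknown.

Sample-based Hamiltonian simulation [15,17] can reflect about an unknown state and add two unknown states. Once Proposition 2 below is observed, that technique gives a conversion from $O(m^2/\eta)$ positive examples. This would suffice for Theorem 7, but not for the exchange rate or the sample sizes. To our knowledge, neither the equivalence nor the linear conversion has been stated before. Other borrowed ideas are credited where they are used. We make no claim about the equality of the *classical* models POSEX and PAC.

Section 2 defines the models. Section 3 gives the generic algorithm, its proof and the equivalence. Section 4 determines the relative value of examples. Section 5 applies the algorithm to classes of finite VC dimension.

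## 2. Learning models

### 2.1. Learning models from labeled data

Let $X_n=\{0,1\}^n$. A concept $f$ is a subset of $X_n$, identified with its indicator function, and $\overline f$ is its complement. For a distribution $D$ on $X_n$, the *weight* of $f$ is $p=D(f)$, and we set $q=1-p$. We write $D_f$ for $D$ conditioned on $f$, and $error(h)=D(f\Delta h)$.

Let $\mathcal H$ be the Hilbert space with orthonormal basis $(|x\rangle)_{x\in X_n}$. A *labeled quantum example* [7] is a copy of
$$\psi=\sum_x\sqrt{D(x)}\,|x\rangle\otimes|f(x)\rangle\in\mathcal H\otimes\mathbb C^2 .$$
A class $\mathcal C$ is *QPAC learnable* if there is a quantum algorithm with the following property. For every $f\in\mathcal C$ and every $D$, given $\varepsilon$, $\delta$ and such examples, it outputs with probability at least $1-\delta$ a hypothesis $h$ with $error(h)\le\varepsilon$. Its running time is polynomial in $n$, $size(f)$, $1/\varepsilon$ and $1/\delta$. As in [9], $size(f)$ is known to the learner. Measuring $\psi$ gives a classical labeled example, so $PAC\subseteq QPAC$. As usual, we ignore the error made in approximating one- and two-qubit gates.

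The *infidelity* of a state $\sigma$ with respect to a unit vector $\Psi$ is $1-\langle\Psi|\sigma|\Psi\rangle$. If it is at most $\eta$, then $\|\sigma-|\Psi\rangle\langle\Psi|\|_1\le2\sqrt\eta$. See [21] for this and other standard facts.

**Lemma 1.** *Let $\sigma$ have infidelity at most $\eta$ with respect to $\Psi$. An event of probability $\beta$ on input $\Psi$ has probability at most $(\sqrt\beta+\sqrt\eta)^2\le2\beta+2\eta$ on input $\sigma$.*

**Proof.** Let $0\le E\le I$ describe the event, let $\Phi$ purify $\sigma$, and let $Q=|\Psi\rangle\langle\Psi|\otimes I$. Then
$$\|E^{1/2}\Phi\|\le\|E^{1/2}Q\Phi\|+\|(I-Q)\Phi\|\le\sqrt\beta+\sqrt\eta.\qquad\square$$

We use two more elementary facts. For unit vectors $v,w$ and any $\lambda\in\mathbb C$,
$$1-|\langle v|w\rangle|^{2m}\le m\,(1-|\langle v|w\rangle|^2)\le m\,\|v-\lambda w\|^2 .\tag{1}$$
If $s$ is binomial with $k$ trials and success probability $\tau>0$, then
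$$\mathbb E\,\frac1{s+1}\le\frac1{(k+1)\tau}.\tag{2}$$

### 2.2. Learning models from positive and unlabeled data

Suppose that $p>0$. In the POSEX model the learner receives samples of $D_f$ and of $D$. We define a *positive quantum example* and an *unlabeled quantum example* to be, respectively, a copy of
$$a=\sum_x\sqrt{D_f(x)}\,|x\rangle\qquad\text{and}\qquad u=\sum_x\sqrt{D(x)}\,|x\rangle .$$
The model QPOSEX is defined like QPAC, with copies of $a$ and $u$ in place of copies of $\psi$.

Let $\omega=|1\rangle-|0\rangle\in\mathbb C^2$, so that $\|\omega\|^2=2$. For unit vectors $c,u$ of any Hilbert space, let $P_c=|c\rangle\langle c|$ and
$$\psi(c,u)=P_cu\otimes|1\rangle+(I-P_c)u\otimes|0\rangle=u\otimes|0\rangle+P_cu\otimes\omega .\tag{3}$$

**Proposition 2.** *We have $\langle a|u\rangle=\sqrt p$ and $\psi=\psi(a,u)$.*

**Proof.** We have $\langle a|u\rangle=\sum_{x\in f}D(x)/\sqrt p=\sqrt p$. Hence $P_au=\sum_{x\in f}\sqrt{D(x)}\,|x\rangle$, and $(I-P_a)u$ is the same sum over $\overline f$. □

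Thus, on the vector $u$, testing membership in $f$ is the same as projecting on the single vector $a$, however complex $f$ is.

An *$(M,N,m,\eta)$-converter* over $X_n$ is a quantum channel which maps $a^{\otimes M}\otimes u^{\otimes N}$ to a state of infidelity at most $\eta$ with respect to $\psi^{\otimes m}$. The same channel must work for every $f\subseteq X_n$ and every $D$ with $D(f)>0$.

## 3. Learning algorithms from positive and unlabeled quantum examples

### 3.1. A generic conversion algorithm

By (3), $\psi$ is a linear combination of $u\otimes|0\rangle$ and $a\otimes\omega$. Two things are missing: the coefficient $\sqrt p$, and a common phase reference for the two sources.

The algorithm of Fig. 1 has three stages. The first stage merges the two sources, without error, into identical superpositions of $a$ and $u$ whose relative phase is random. The second stage estimates one complex number, which contains both this phase and $\sqrt p$. The third stage acts on one qubit of each remaining copy and turns it into a label.

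The first stage rests on a known principle: fixing the number of copies is equivalent to averaging over a common phase. It comes from quantum optics [4,20] and is also used in quantum cryptography [12].

> **Algorithm LABEL**
>
> **input:** integers $t,m$; for $i=1,\dots,N=3t$, a register $A_i$ holding $a$ and a register $B_i$ holding $u$
>
> **Merging the sources**
> 1. Prepare flag qubits $y_1,\dots,y_N$, each in state $(|0\rangle+|1\rangle)/\sqrt2$.
> 2. For each $i$, swap $A_i$ and $B_i$, controlled on $y_i=1$.
> 3. Controlled on $y$, permute the registers $B_i$ so that those with $y_i=1$ come first.
> 4. Measure only the sum $\sum_iy_i$. Discard the result and the registers $B_i$.
>
> **Estimating the coefficient**
>
> 5. Measure the Pauli observable $\sigma_x$ on $t$ flags and $\sigma_y$ on $t$ other flags. Let $\hat z$ be the point of the closed unit disk nearest to (first average) $+\,i\,$(second average).
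>
> **Constructing the labels**
>
> 6. Define $F$ by $F|0\rangle=\hat z\,\omega$ and $F|1\rangle=|0\rangle$.
> 7. On each of the $t$ remaining flags, perform the measurement with Kraus operators $F/\sqrt3$ (accept) and $(I-F^*F/3)^{1/2}$ (reject).
>
> **output:** the first $m$ accepted pairs $(A_i,y_i)$, or a default state if there are fewer than $m$

Fig. 1. Conversion of positive and unlabeled examples into labeled examples.

Step 7 is well defined because $\|F\|^2\le2|\hat z|^2+1\le3$. In step 3, a list of transpositions is computed reversibly from $y$, applied by controlled swaps, and uncomputed. The running time is therefore polynomial in $n$ and $t$.

### 3.2. Proof of the algorithm

For $\theta\in[0,2\pi)$, let
$$\varphi_\theta=\frac{a\otimes|0\rangle+e^{i\theta}u\otimes|1\rangle}{\sqrt2},\qquad z=e^{i\theta}\sqrt p .$$

**Lemma 3.** *After step 4, the state of the pairs $(A_i,y_i)$ is exactly $\mathbb E_\theta\,|\varphi_\theta\rangle\langle\varphi_\theta|^{\otimes N}$, with $\theta$ uniform.*

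**Proof.** Let $\Pi_k$ project on the flag strings with $k$ ones. For such a string, after step 3 the register $A_i$ holds $a$ if $y_i=0$ and $u$ if $y_i=1$. The registers $B_i$ hold $a^{\otimes k}\otimes u^{\otimes(N-k)}$, which depends only on $k$. So the global state is
$$\sum_k\big(\Pi_k\varphi_0^{\otimes N}\big)\otimes a^{\otimes k}\otimes u^{\otimes(N-k)},$$
and step 4 leaves $\sum_k\Pi_k|\varphi_0\rangle\langle\varphi_0|^{\otimes N}\Pi_k$. Since $\varphi_\theta^{\otimes N}=\sum_ke^{ik\theta}\Pi_k\varphi_0^{\otimes N}$, averaging over $\theta$ gives the same state. □

We may thus analyze steps 5–7 as if $\theta$ had been drawn once and the algorithm had received $N$ copies of $\varphi_\theta$. Fix $\theta$.

**Lemma 4.** *We have $\mathbb E|\hat z-z|^2\le2/t$. With probability at least $1-\delta$, we have $|\hat z-z|^2\le4\ln(4/\delta)/t$.*

**Proof.** Since $\langle a|e^{i\theta}u\rangle=z$, the observables $\sigma_x$ and $\sigma_y$ on the flag have means $\operatorname{Re}z$ and $\operatorname{Im}z$. The outcomes are independent and equal to $\pm1$. Apply the variance bound and Hoeffding's inequality to each average. Projection on the unit disk does not increase the distance to $z$. □

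**Lemma 5.** *Given $\theta$ and $\hat z$, the pairs in step 7 are accepted independently, each with probability at least $1/12$. The accepted pairs are copies of $\hat\psi/\|\hat\psi\|$, where*
$$\hat\psi=e^{i\theta}\psi+(\hat z-z)\,a\otimes\omega .$$

**Proof.** By Proposition 2, $e^{i\theta}\psi=e^{i\theta}u\otimes|0\rangle+z\,a\otimes\omega$. Therefore
$$\sqrt2\,(I\otimes F)\varphi_\theta=e^{i\theta}u\otimes|0\rangle+\hat z\,a\otimes\omega=\hat\psi ,$$
and the acceptance probability is $\|\hat\psi\|^2/6$. Applying $\langle0|+\langle1|$ to the last qubit of $\hat\psi$ gives the unit vector $e^{i\theta}u$. Hence $\|\hat\psi\|^2\ge1/2$. □

**Theorem 6.** *For $0<\eta<1$ and $t=\lceil16m/\eta\rceil$, LABEL is an $(N,N,m,\eta)$-converter with $N\le51m/\eta$. It runs in time polynomial in $n$, $m$ and $1/\eta$.*

*Consequently, let $L$ be any algorithm which uses at most $m$ labeled examples, classical or quantum, and fails on $(f,D)$ with probability at most $\beta$. Run on the output of LABEL, it fails with probability at most $2\beta+2\eta$.*

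**Proof.** Let $s$ be the number of accepted pairs. By Lemma 5 and (2),
$$\Pr[s<m]\le m\,\mathbb E\frac1{s+1}\le\frac{12m}t .$$
If $s\ge m$, then by (1) the output has infidelity at most $m\|e^{i\theta}\psi-\hat\psi\|^2=2m|\hat z-z|^2$. By Lemma 4, this bound has mean at most $4m/t$. Infidelity is an affine function of the state, so the total is at most $16m/t\le\eta$. The last assertion follows from Lemma 1. □

### 3.3. Equivalence of the QPOSEX and QPAC models

**Theorem 7.** *$QPOSEX=QPAC$. In particular, $PAC\subseteq QPOSEX$. The equality still holds if $D$ is restricted to any family of distributions, or the hypotheses to any class containing the empty concept.*

**Proof.** Given a QPAC learner, run it with confidence parameter $\delta/4$ on the output of LABEL with $\eta=\delta/4$.

Conversely, suppose that a QPOSEX learner and copies of $\psi$ are given. By measuring $O(\log(3/\delta)/\varepsilon)$ labels we can assert either $p\le\varepsilon$ or $p\ge\varepsilon/2$, and be wrong with probability at most $\delta/3$. In the first case, output the empty concept.

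In the second case we produce the examples which the learner needs. Measuring the label of $\psi$ leaves $a$ when the outcome is $1$, which has probability $p$. Measuring it in the basis $(|0\rangle\pm|1\rangle)/\sqrt2$ leaves $u$ when the outcome is $+$, which has probability $1/2$. So polynomially many copies suffice, except with probability $\delta/3$. Run the learner with confidence parameter $\delta/3$.

Neither reduction changes $D$ or modifies the hypothesis of the learner. □

For instance, disjunctions of parities are PAC learnable by Gaussian elimination on the *negative* examples. They are not learnable from statistical queries, since they include the parities. By Theorem 7 they are QPOSEX learnable.

The cost of LABEL does not depend on the weight. This lets us meet the criterion proposed in [9] for imbalanced classes.

**Corollary 8.** *Let $\mathcal C$ be PAC learnable, and let $f\in\mathcal C$ satisfy $0<D(f)\le1/2$. From positive and unlabeled quantum examples one can find, with probability at least $1-\delta$, a hypothesis $h$ with $D_f(\overline h)\le\varepsilon$ and $D_{\overline f}(h)\le\varepsilon$. The running time is polynomial and independent of $D(f)$. In particular, the geometric mean of the accuracies on the two classes is at least $1-\varepsilon$.*

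**Proof.** Let $D'=(D+D_f)/2$. A labeled example of $D'$ is obtained by measuring, with equal probabilities, a copy of $\psi$ or a copy of $a$. Run the PAC learner on $D'$ with accuracy $\varepsilon/4$, using Theorem 6 to supply the copies of $\psi$. We have $D_f(\overline h)\le2D'(f\Delta h)$ and, since $q\ge1/2$, also $D_{\overline f}(h)\le4D'(f\Delta h)$. □

## 4. The relative value of examples

We now count the two kinds of examples separately. Running time is not considered in this section.

**Theorem 9.**

1. *For all $n\ge1$ and $1\le k\le m\le M$, there is an $(M+k,\,m+k,\,m,\,\eta)$-converter over $X_n$ with*
$$\eta=\Big(5+\frac{2m}k\Big)\frac mM .$$
2. *There is an absolute constant $\eta_0>0$ with the following property. If $0<\eta\le\eta_0$ and $(M,N,m,\eta)$-converters exist over every $X_n$, then*
$$M\ge\frac m{8\eta}\qquad\text{and}\qquad N\ge(1-10\sqrt\eta)\,m .$$

So, for every fixed $\kappa>0$, it suffices to have $\lceil(1+\kappa)m\rceil$ unlabeled examples and $O(m/\eta)$ positive examples. Neither lower bound can be avoided by taking more examples of the other kind. Up to constant factors, LABEL uses the optimal number of positive examples for every $\eta\le\eta_0$, and of unlabeled examples for small constant $\eta$.

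Both parts use calculus on $SU(2)$. Let $g$ be Haar distributed, with columns $c,c'$. For a traceless complex matrix $Z$, let $\partial_Z$ be the left-invariant complex vector field with $\partial_Zg=gZ$ and $\partial_Zg^*=-Zg^*$. Every smooth function $\Phi$ satisfies $\mathbb E\,\partial_Z\Phi=0$. With $E_{ij}$ the matrix units, set $\partial=\partial_{E_{21}}$ and $\bar\partial=-\partial_{E_{12}}$. Then
$$\partial\langle c|=0,\qquad\partial P_c=|c'\rangle\langle c|,\qquad\bar\partial P_c=|c\rangle\langle c'| .\tag{4}$$
For any fixed unit vector $v$, the variable $|\langle c|v\rangle|^2$ is uniform on $[0,1]$.

### 4.1. A converter which saves unlabeled examples

If the plane spanned by $a$ and $u$ were known, we could estimate $a$ by the covariant measurement of [19] and label each copy of $u$ with the estimate. We show that this procedure can be carried out in an unknown plane.

**Lemma 10.** *Let $K:(\mathbb C^2)^{\otimes r}\to(\mathbb C^2)^{\otimes r}\otimes Y$ be a contraction commuting with the action of $SU(2)$, taken to be trivial on the finite-dimensional space $Y$. There is a contraction $\tilde K:\mathcal H^{\otimes r}\to\mathcal H^{\otimes r}\otimes Y$ such that $\tilde KJ^{\otimes r}=(J^{\otimes r}\otimes I)K$ for every isometry $J:\mathbb C^2\to\mathcal H$.*

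**Proof.** Write $K=\sum_yK_y\otimes|y\rangle$. By Schur–Weyl duality, each $K_y$ lies in the image of the group algebra $\mathbb C[S_r]$, acting by permutation of the factors. This algebra is the direct sum of the kernel of the action and a complementary two-sided ideal. On that ideal the action is faithful, hence isometric for the $C^*$-norm.

Let $\kappa_y$ be the preimage of $K_y$ in the complementary ideal. Then $\|\sum_y\kappa_y^*\kappa_y\|\le1$, and this bound passes to every unitary representation of $S_r$. Let $\tilde K=\sum_y\kappa_y\otimes|y\rangle$, acting on $\mathcal H^{\otimes r}$. The identity holds because $J^{\otimes r}$ intertwines the permutations. □

**Proof of Theorem 9(1).** Identify a plane containing $a$ and $u$ with $V=\mathbb C^2$. Let $\chi\in V\otimes V$ be the singlet, the antisymmetric unit vector. It is invariant under $SU(2)$.

*An ideal isometry.* Let $\mathcal E$ be the space of functions $\Phi\in L^2(SU(2))$ such that $\Phi(g\operatorname{diag}(e^{i\phi},e^{-i\phi}))=e^{-iM\phi}\Phi(g)$ for all real $\phi$. The group acts on $\mathcal E$ by left translation. By the Peter–Weyl theorem, $\mathcal E=\bigoplus_{\ell\ge0}\mathcal E_\ell$, where $\mathcal E_\ell\cong\mathrm{Sym}^{M+2\ell}V$.

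For the right action, $\mathcal E_\ell$ has spin $M/2+\ell$ and weight $-M/2$, and $\partial$ is the lowering operator. So, for a smooth function with components $\Phi_\ell\in\mathcal E_\ell$,
$$\|\partial\Phi\|^2=\sum_\ell\ell(M+\ell+1)\|\Phi_\ell\|^2 .\tag{5}$$
The same holds for vector-valued functions.

Let $T_cv=P_cv\otimes|1\rangle+(I-P_c)v\otimes|0\rangle$. Define $W:\mathrm{Sym}^MV\otimes V^{\otimes m}\to\mathcal E\otimes(V\otimes\mathbb C^2)^{\otimes m}$ by
$$W(\alpha\otimes\beta)(g)=\sqrt{M+1}\,\langle c^{\otimes M}|\alpha\rangle\;T_c^{\otimes m}\beta .$$
This map commutes with $SU(2)$. It is an isometry, because $T_c$ is one and $(M+1)\mathbb E P_c^{\otimes M}$ is the identity on $\mathrm{Sym}^MV$. With $\psi_c=\psi(c,u)$, the image of $a^{\otimes M}\otimes u^{\otimes m}$ is
$$\Phi(g)=\sqrt{M+1}\,\langle c|a\rangle^M\,\psi_c^{\otimes m}.$$

*Two estimates.* Let $\nu$ be the probability measure with density $(M+1)|\langle c|a\rangle|^{2M}$. Integrating, and using invariance under the stabilizer of $P_a$, we get
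$$\mathbb E_\nu P_c=\frac{(M+1)P_a+(I-P_a)}{M+2}.$$
By (3), $\|\psi_c-\psi\|^2\le2\|P_c-P_a\|^2=2(1-|\langle c|a\rangle|^2)$. Let $Q$ project the $m$ labeled registers on $\psi^{\otimes m}$. Then (1) gives
$$\|(I-Q)\Phi\|^2\le\frac{2m}{M+2}.\tag{6}$$

Next, (4) gives $\partial\psi_c=\langle c|u\rangle\,c'\otimes\omega$. So $\|\partial\psi_c\|^2\le2$ and $|\langle\psi_c|\partial\psi_c\rangle|^2\le|\langle c'|u\rangle|^2$. The last quantity has $\nu$-mean at most $q+1/(M+2)$. Since $\partial\langle c|a\rangle=0$ and $m\le M$,
$$\|\partial\Phi\|^2=\mathbb E_\nu\Big[m\|\partial\psi_c\|^2+m(m-1)|\langle\psi_c|\partial\psi_c\rangle|^2\Big]\le3m+m^2q .$$
Let $\Pi_{\le s}$ project on $\mathcal E_0\oplus\dots\oplus\mathcal E_s$. By (5),
$$\|(I-\Pi_{\le s})\Phi\|^2\le\frac{3m+m^2q}{M(s+1)} .\tag{7}$$

*The converter.* Apply the swap test to $k$ pairs $a\otimes u$. The antisymmetric outcome has probability $q/2$, and it leaves the pair in state $\chi$, up to a phase. Let $s$ be the number of singlets obtained. Keep the state $a^{\otimes M}\otimes\chi^{\otimes s}\otimes u^{\otimes m}$, which has $r=M+2s+m$ registers.

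For $\ell\le s$, embed $\mathcal E_\ell$ isometrically and equivariantly in $V^{\otimes(M+2s)}$ as $\mathrm{Sym}^{M+2\ell}V\otimes\chi^{\otimes(s-\ell)}$. These images are inequivalent irreducible representations, so they are orthogonal.

Define $K_s$ as follows: project on $\mathrm{Sym}^MV\otimes\chi^{\otimes s}\otimes V^{\otimes m}$, remove the singlets, apply $\Pi_{\le s}W$, and apply the embedding. It is an equivariant contraction from $V^{\otimes r}$ to $V^{\otimes r}\otimes Y$, where $Y$ holds the $m$ labels.

Lemma 10 provides $\tilde K_s$, which does not depend on the plane. Apply any channel having $\tilde K_s$ as one of its Kraus operators, and output the $m$ labeled registers. Since $Q$ and $\Pi_{\le s}$ commute, the fidelity given $s$ is at least
$$\|Q\Pi_{\le s}\Phi\|^2\ge1-\|(I-Q)\Phi\|^2-\|(I-\Pi_{\le s})\Phi\|^2 .$$
By (2), $\mathbb E[q/(s+1)]\le2/k$. With (6) and (7), the infidelity is at most $(2+3+2m/k)\,m/M$. □

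### 4.2. Lower bounds

The bound on $M$ comes from an obstruction involving complex amplitudes, whereas examples have nonnegative amplitudes. We first remove this difference. The idea that random subset states look like Haar random states is from [11,14]; we prove the form which we need. Let $e_1,e_2$ be the standard basis of $\mathbb C^2$.

**Lemma 11.** *Suppose that $(M,N,m,\eta)$-converters exist over every $X_n$, and let $\eta'>\eta$. There is a channel $\Lambda$ such that, for every unit vector $c\in\mathbb C^2$, the state $\Lambda(P_c^{\otimes M})$ has infidelity at most $\eta'$ with respect to $\psi(c,e_1)^{\otimes m}$.*

**Proof.** Let $n$ be large and $\mu=2^{-n/2}$. Independently for each $x\in X_n$, put $x$ in $S$ with probability $\mu$, in $T$ with probability $\mu$, and in neither otherwise. Let $J$ map $e_1,e_2$ to the uniform superpositions over $S,T$. If one of these sets is empty, define $J$ from two fixed disjoint nonempty sets instead.

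The channel $\Lambda$ appends $N$ copies of $e_1$, applies $J$ to every qubit and runs the converter. It then applies to each output register a channel with Kraus operator $J^*$, completed arbitrarily outside the range of $J$.

For unit vectors $c,v\in\mathbb C^2$, let $G(c,v)$ be the fidelity, averaged over $J$, between the output of the converter on $(Jc)^{\otimes M}\otimes(Jv)^{\otimes N}$ and the vector $((J\otimes I)\psi(c,v))^{\otimes m}$. The fidelity of $\Lambda$ at $c$ is at least $G(c,e_1)$.

If $c=e_1$ and $v=\sqrt p\,e_1+\sqrt q\,e_2$ with $p>0$, then $Jc$ and $Jv$ are positive and unlabeled examples of the concept $S$. So $G(c,v)\ge1-\eta$. Up to the phase of $c$, every non-orthogonal pair is brought to this form by some $h\in U(2)$. Orthogonal pairs follow by continuity. It remains to show that $G(hc,hv)-G(c,v)\to0$ uniformly as $n\to\infty$.

Let $r=M+N+m$ and $\Gamma(\sigma)=\mathbb E\,J^{\otimes r}\sigma J^{*\otimes r}$, acting trivially on the labels. Using $\operatorname{Tr}(\rho\rho')=\operatorname{Tr}(\mathrm{SWAP}\cdot\rho\otimes\rho')$, we can write $G(c,v)=\operatorname{Tr}(O\,\Gamma(\sigma))$. Here $\|O\|\le1$, the operator $O$ depends only on the converter, and $\sigma$ is the projector on $c^{\otimes M}\otimes v^{\otimes N}\otimes\psi(c,v)^{\otimes m}$. Replacing $(c,v)$ by $(hc,hv)$ conjugates $\sigma$ by $h^{\otimes r}$. So it suffices to approximate $\Gamma$ by a map which is invariant under this conjugation.

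Let $\xi_x$ be the row vector $(1_{x\in S},1_{x\in T})$, and let $\Sigma=\mu(I+O(\mu))$ be its covariance matrix. Let $\tilde J$ be the matrix with rows
$$\tilde J_x=2^{-n/2}(\xi_x-\mathbb E\xi_x)\Sigma^{-1/2}.$$
These rows are independent and centered, with covariance $2^{-n}I$. The centering changes the matrix by $O(\sqrt\mu)$ in norm. The ratios $|S|/(2^n\mu)$ and $|T|/(2^n\mu)$ tend to $1$ in probability and have bounded moments of every order. Hence $\|\tilde J-J\|\to0$ in probability, and $\|\tilde J\|$ has bounded moments of every order.

Let $\Pi$ project on the tuples of $r$ distinct points. When $S$ and $T$ are nonempty, $\|(I-\Pi)J^{\otimes r}\|^2\le r^2/\min(|S|,|T|)$. It follows that $\mathbb E\|\Pi\tilde J^{\otimes r}-J^{\otimes r}\|^2\to0$. So
$$\tilde\Gamma(\sigma)=\mathbb E\,\Pi\tilde J^{\otimes r}\sigma\tilde J^{*\otimes r}\Pi$$
is within $o(1)$ of $\Gamma(\sigma)$ in trace norm, uniformly over states $\sigma$.

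For tuples $x,x'$ of distinct points, the $(x,x')$ entry of $\tilde\Gamma(\sigma)$ is the trace, over the $r$ data qubits, of $\sigma\cdot\mathbb E\bigotimes_i\tilde J_{x'_i}^*\tilde J_{x_i}$. If $x'$ is not a rearrangement of $x$, some row occurs exactly once and the expectation is zero. Otherwise each row occurs twice, and the expectation is $2^{-nr}$ times a permutation of the qubits. In both cases it commutes with $h^{\otimes r}$. So $\tilde\Gamma$ is invariant. □

The next argument is an uncertainty inequality in the spirit of Ozawa's bound for measurements under a conservation law [22].

**Lemma 12.** *There is an absolute constant $C$ such that every channel as in Lemma 11 satisfies*
$$\sqrt{2M\eta'}\ge\big(\tfrac56-2C\sqrt{\eta'}\big)\sqrt m .$$

**Proof.** Consider the following smooth functions on $SU(2)$:
$$\psi=\psi(c,e_1),\quad R=|\psi\rangle\langle\psi|,\quad w=(I-R)\bar\partial\psi,\quad B=|\psi\rangle\langle w|,\quad\Psi=\psi^{\otimes m},\quad\sigma=\Lambda(P_c^{\otimes M}).$$
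Let $\lambda=|\langle c'|e_1\rangle|^2$. By (3) and (4), $\bar\partial\psi=\langle c'|e_1\rangle\,c\otimes\omega$. Thus $\|\bar\partial\psi\|^2=2\lambda$ and $|\langle\psi|\bar\partial\psi\rangle|^2=\lambda(1-\lambda)$. So
$$\|w\|^2=\lambda+\lambda^2\le2,\qquad\mathbb E\|w\|^2=\tfrac56 .$$

Differentiating $R\psi=\psi$ gives $(\bar\partial R)\psi=w$, so $\operatorname{Tr}(R\,\bar\partial R)=0$. Differentiating $\operatorname{Tr}(RB)=0$ gives $\operatorname{Tr}(R\,\bar\partial B)=-\|w\|^2$. Let
$$A=\frac1{\sqrt m}\sum_{i=1}^mR^{\otimes(i-1)}\otimes B\otimes R^{\otimes(m-i)} .$$
Then $A=|\Psi\rangle\langle w'|$, where $w'\perp\Psi$ and $\|w'\|=\|w\|$. Since $\mathbb E\,\bar\partial\operatorname{Tr}(A\sigma)=0$,
$$\mathbb E\operatorname{Tr}\big((\bar\partial A)\sigma\big)=-\mathbb E\operatorname{Tr}\big(A\,\Lambda(\bar\partial(P_c^{\otimes M}))\big).\tag{8}$$

*The left-hand side.* The operator $\sqrt m\,\bar\partial A$ is a sum of $m$ terms with one factor $\bar\partial B$, and of $m(m-1)$ terms with one factor $B$ and one factor $\bar\partial R$. All other factors are $R$. Hence $\langle\Psi|\bar\partial A|\Psi\rangle=-\sqrt m\,\|w\|^2$.

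Both $B$ and $\bar\partial R$ are orthogonal to $R$ for the Hilbert–Schmidt inner product. So terms of the second kind which use different unordered pairs of positions are orthogonal. Therefore $\|\bar\partial A\|\le C\sqrt m$, where
$$C=\max_{SU(2)}\big(\|\bar\partial B\|_2+2\|B\|_2\|\bar\partial R\|_2\big)$$
depends on no parameter. As $\|\sigma-|\Psi\rangle\langle\Psi|\|_1\le2\sqrt{\eta'}$, the left-hand side of (8) has modulus at least $(\frac56-2C\sqrt{\eta'})\sqrt m$.

*The right-hand side.* By (4), $\bar\partial(P_c^{\otimes M})=|\alpha\rangle\langle\alpha'|$ with $\alpha=c^{\otimes M}$ and $\|\alpha'\|=\sqrt M$. If $U$ is a Stinespring isometry of $\Lambda$, then
$$\big|\operatorname{Tr}\big(A\Lambda(|\alpha\rangle\langle\alpha'|)\big)\big|=|\langle U\alpha'|(A\otimes I)U\alpha\rangle|\le\sqrt{M\,\langle w'|\sigma|w'\rangle}\le\sqrt{2M\eta'} .$$
The last step uses $w'\perp\Psi$. □

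**Proof of Theorem 9(2).** Let $\eta_0=\min\{1/100,(6C)^{-2}\}$. Apply Lemmas 11 and 12 and let $\eta'$ decrease to $\eta$. We get $\sqrt{2M\eta}\ge\sqrt m/2$, which is the first bound.

For the second bound, take $n=1$ and $f=\{1\}$, so that $a$ does not depend on $D$. For two weights, the unlabeled examples and the labeled examples have the same inner product $b$. Choose the weights so that $b^m=1/2$.

The Bures angle is a metric which channels do not increase [21]. Hence $\arccos(b^N)\ge\pi/3-2\arcsin\sqrt\eta$. This gives $2^{-N/m}\le\frac12+\pi\sqrt\eta$, and so
$$N/m\ge1-\log_2(1+2\pi\sqrt\eta)\ge1-10\sqrt\eta.\qquad\square$$

## 5. Learning classes of finite VC dimension

### 5.1. Sample size with quantum examples

We use a theorem of Asilis, Høgsgaard and Velegkas [3]. For every class of VC dimension $d$, there is a learner with the following guarantee. Given $m$ independent examples from any distribution on $X_n\times\{0,1\}$, it outputs with probability at least $1-\delta$ a classifier of error at most $2.1\tau+O(\sqrt{\tau\Delta}+\Delta)$. Here $\tau$ is the least error in the class and $\Delta=(d+\ln(1/\delta))/m$.

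**Proposition 13.** *Let $\mathcal C$ have VC dimension $d$, and let $0<\varepsilon,\delta\le1/2$. Each of the following can be achieved with probability at least $1-\delta$, without knowledge of $D(f)$.*

1. *If $f\in\mathcal C$, then $O((d+\log(1/\delta))/\varepsilon)$ positive and unlabeled quantum examples suffice to find $h$ with $error(h)\le\varepsilon$.*
2. *If $f$ is arbitrary, then $O((d+\log(1/\delta))/\varepsilon^2)$ such examples suffice to find $h\in\mathcal C$ with $error(h)\le\min_{g\in\mathcal C}error(g)+\varepsilon$.*

**Proof.** Run LABEL with $t$ a sufficiently large multiple of the stated size and $m=\lfloor t/24\rfloor$. Measure its output.

By Lemmas 4 and 5 and a Chernoff bound, with probability at least $1-\delta/2$ there are at least $m$ accepted pairs and $\gamma:=2|\hat z-z|^2=O(\log(1/\delta)/t)$. Condition on $\theta$, $\hat z$ and the set of accepted pairs. The measured examples are then independent, with the law $\hat D$ obtained by measuring $\hat\psi/\|\hat\psi\|$. By (1), this vector and $\psi$ have infidelity at most $\gamma$ with respect to each other.

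For (1), Lemma 1, used in both directions, gives
$$\hat D[y\ne f(x)]\le\gamma,\qquad error(h)\le2\hat D[y\ne h(x)]+2\gamma\quad\text{for every }h.$$
The learner of [3], run with confidence parameter $\delta/2$, therefore returns $h$ with $error(h)=O((d+\log(1/\delta))/t)$.

For (2), $\hat D$ is within total variation distance $\sqrt\gamma\le\varepsilon/4$ of the law of $(x,f(x))$. Empirical risk minimization has excess error at most $\varepsilon/2$ under $\hat D$, with probability at least $1-\delta/2$, by the standard agnostic bound (see [2]). □

The first bound has the order of the optimal sample size from labeled examples, classical [13] or quantum [2].

### 5.2. Comparison with classical examples

Neither bound holds for classical data. The first argument below is a coupon collector argument, as in [1]. The second is a finite form of the known difficulty of determining the weight [5,18].

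**Proposition 14.** *Let $\delta=1/4$ and $\varepsilon\le1/24$.*

1. *For every $d\ge1$, there are a class of VC dimension $d$ and a fixed distribution for which learning requires $\Omega(d\log(1/\varepsilon)/\varepsilon)$ classical positive examples, with any number of unlabeled examples.*
2. *For $\mathcal C=\{\emptyset,X_n\}$, the task of Proposition 13(2) requires $\Omega(2^{n/2})$ examples as soon as one of the two sources is classical.*

**Proof.** (1) Let $k=\lfloor1/(6\varepsilon)\rfloor\ge4$, and let $D$ be uniform on a grid with $d$ rows and $k$ columns. The concepts omit exactly one point of each row, so the VC dimension is $d$. Draw the target uniformly. Unlabeled examples carry no information about it.

Suppose that there are at most $\frac14d(k-1)\ln(k-1)$ positive examples. Each positive point is then missed with probability at least $(k-1)^{-1/2}$. By negative association of occupancy numbers [10], all positive points of a given row are seen with probability at most $e^{-\sqrt{k-1}}<1/5$.

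When they are not all seen, the omitted point is conditionally uniform among at least two unseen points. The hypothesis then errs in that row with probability at least $1/2$. So the expected fraction of rows containing an error exceeds $2/5$. But $error(h)\le\varepsilon$ allows at most $d/6$ errors, so a successful learner would make this expectation at most $\frac14+\frac34\cdot\frac16=\frac38$.

(2) The learner must distinguish $p=1/4$ from $p=3/4$. Suppose that it has $N<2^{n-2}$ examples of each kind.

If the positive examples are classical, let $D$ be uniform and let $f$ be a random set of density $p$. Up to total variation distance $O(N^2/2^n)$, the positive sample is a uniform tuple of distinct points, for both values of $p$. The unlabeled examples do not depend on $f$.

If the unlabeled examples are classical, let $f$ be a random set of size $K=2^{n-1}$. Let $D$ give it weight $p$ and be uniform on $f$ and on $\overline f$. Up to total variation distance $O(N^2/2^n)$, the target and the unlabeled sample can be generated as follows. Draw distinct uniform points $x_1,\dots,x_N$, and put each in $f$ independently with probability $p$. Order the other points at random, and complete $f$ to size $K$ with the first of them.

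The set $S$ of the first $K-N$ points in this order is contained in $f$. Replacing the $N$ copies of $a$ by uniform superpositions over $S$ changes the state by at most $N/\sqrt K$ in trace distance. After this change the input does not depend on $p$.

In both cases a constant advantage requires $N=\Omega(2^{n/2})$. □

A constant number of labeled examples distinguishes these two weights. So Theorem 6 requires both sources to be quantum.

## 6. Conclusion

With quantum examples, the program of [9] can be carried out for all algorithms at once. Positive and unlabeled examples can be converted into labeled ones at a linear rate, in polynomial time, and with no information on the weight of the target. The two learning models coincide, and the numbers of positive and unlabeled examples needed for the conversion are determined up to constant factors.

Our results assume pure examples, deterministic labels and a positive source distributed exactly as $D_f$. It would be interesting to know how much decoherence, or selection bias in the positive source, a converter can tolerate. We have also not shown that the converter of Section 4.1, which uses almost the minimum number of unlabeled examples, can be implemented in polynomial time.
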